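# A Short Proof of the Mean and Variance Formulas for Partially Sampled Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

When the spans of a distributed trace are sampled at different rates, usually only part of the trace is recorded. For finite traces, fixed positive rates, and one shared uniform random number, Ertl gave an unbiased estimator for any real quantity defined on the subsets of spans, and he determined its variance. We give a simpler proof under the same assumptions. The update step of the estimator makes a certain piecewise linear function $g$ continuous, and $g$ vanishes at both ends of the unit interval. Integrating the derivative of $g(z)$ gives the mean, and integrating the derivative of $g(z)^2/z$ gives the variance. The proof needs no double sum, covariance, or summation by parts. Ertl's variance comparisons for bounded and for monotonic quantities follow by comparing integrands.

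## 1 Introduction

A distributed trace records the operations, called spans, that a request causes in a system. Keeping all of them is expensive. In partial trace sampling [5], each span has its own sampling rate and is kept if that rate exceeds a random number common to the whole trace. The analyst then receives a fragment and often cannot tell whether anything is missing.

The main result of Ertl [5] is that unbiased estimation is nevertheless possible, with an explicit variance. The variance is a weighted sum of squares, one for each incomplete outcome of sampling. This form shows when fragments improve an estimate and when higher rates are guaranteed to help. The derivations we know reach it indirectly. They first produce a cross term for every pair of sampling rates and then work to remove these terms again.

### 1.1 Overview

We review the existing arguments and then describe one that never produces the pairwise terms. Section 2 fixes the model, illustrates the argument on a trace with two spans, and states the results. All proofs are in the appendix and rely on no cited result. Our Lemma 1 is the main theorem, which is Lemmas 1 and 2 of [5]. For completeness, we also prove the remaining four lemmas of that paper.

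### 1.2 Direct Expansion

The proof in [5] conditions on the interval between consecutive rates that contains the random number. The mean becomes a double sum, which telescopes once the order of summation is changed. The second moment becomes a triple sum, which is reduced in a chain of twelve equalities. The squared mean is then subtracted. A later proof rewrites the result as an integral in order to compare different choices of rates.

### 1.3 Randomized Truncation

The estimator is also a finite, deterministic case of the randomly truncated series of McLeish [8] and of Rhee and Glynn [9, 10]. Their calculations, and that of Vihola [11, Example 10], give the shortest earlier proofs we know. Each term of the series is multiplied by an indicator variable and divided by the probability of the corresponding event. Unbiasedness is then immediate, and one level of summation disappears.

The variance still takes several steps, even when all questions of convergence are dropped. One expands into a double sum, evaluates the pairwise moments of the indicators, separates the diagonal, telescopes the inner sum, and recombines the two parts into a difference of squares. A summation by parts finally gives a sum of nonnegative terms, as in [11, Remark 20].

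### 1.4 Monotone Estimation

For nonnegative monotonic quantities, the estimator has the form of Cohen's L\* estimator [3], with the value of the quantity on the fragment in the role of her lower bound function. Cohen defines L\* by an integral equation and shows that it is unbiased and dominates the Horvitz–Thompson estimator. In [4, Theorem 3.2], she differentiates that equation and bounds the second moment by calculus and the Cauchy–Schwarz inequality. We share her view of the estimate as a function of the random number. Here, however, the goal is an exact formula for quantities that may change sign and need not be monotonic.

### 1.5 Cancellation of Jumps

We follow two errors as the random number moves from 0 to 1. One is the error $a$ of the estimator. The other is the error $b$ made by taking the fragment for the whole trace. Both are step functions, but their jumps cancel in $g(z)=za(z)-b(z)$. This observation and two elementary derivatives replace the calculations above. The saving lies in the variance, since the indicator proof of unbiasedness is already very short.

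Differentiating $g^2/z$ is a classical device, borrowed from the proof of Hardy's inequality [6]. The identity it yields here is an instance of the fact that the identity operator minus Hardy's averaging operator is an isometry of $L^2(0,\infty)$ [2]. See [1, Lemma 4.1] for the version on the unit interval and [7, Section 8] for its role in probability. Our contribution is to apply the device directly to the update step of the estimator, so that the mean and the variance come from the same function.

## 2 Methodology

We use the model of [5] throughout. A trace is a finite nonempty set $\mathcal X$ of spans with a fixed rate function $r:\mathcal X\to(0,1]$. For $\mathcal Y\subseteq\mathcal X$ and $z\in[0,1]$, let

$$\mathcal Y_z:=\{s\in\mathcal Y: z<r(s)\}.$$

The observed sample is $\mathcal X_R$, where $R$ is uniform on $[0,1)$. We denote the distinct rates in $\mathcal X$ by $u_1<\dots<u_m$. As $z$ grows, $\mathcal X_z$ changes only at these rates. It equals $\mathcal X$ for $z<u_1$ and is empty for $z\ge u_m$.

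### 2.1 Quantity Function

A quantity $q$ assigns an arbitrary real number to each nonempty subset of $\mathcal X$. We put $q(\emptyset):=0$ as a notational convention. The main result needs no further assumption.

The variance comparisons use two conditions from [5]. A quantity is *bounded* if $q(\mathcal Y)$ lies between $0$ and $2q(\mathcal X)$ for every $\mathcal Y\subseteq\mathcal X$. It is *monotonic* if $q(\mathcal Y)$ lies between $0$ and $q(\mathcal Y')$ whenever $\mathcal Y\subseteq\mathcal Y'\subseteq\mathcal X$. In both cases the endpoints are included and negative values are allowed.

### 2.2 Estimation Problem

The task is to estimate $q(\mathcal X)$ from the sampled spans and their rates. Let $v_1<\dots<v_n$ be the distinct rates in $\mathcal Y$, and let $v_0:=0$. Ertl's estimator is

$$Q(\mathcal Y):=\sum_{j=1}^{n}\frac{q(\mathcal Y_{v_{j-1}})-q(\mathcal Y_{v_j})}{v_j},\qquad Q(\emptyset):=0. \tag{1}$$

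This is the third expression for $Q_{\mathrm{new}}$ in [5, Eq. (6)], because $\mathcal Y_{v_n}=\emptyset$. The terms with $j\ge2$ are exactly those that define $Q(\mathcal Y_{v_1})$. Hence

$$v\,\bigl(Q(\mathcal Y)-Q(\mathcal Y_v)\bigr)=q(\mathcal Y)-q(\mathcal Y_v)\qquad\text{if } v \text{ is the smallest rate in }\mathcal Y. \tag{2}$$

This update step is one pass through the loop of [5, Algorithm 1]. Together with $Q(\emptyset)=0$, it is all that the main proof uses about $Q$.

### 2.3 The Argument by Example

Take the query from [5] that counts traces calling service $A$ but not service $B$. Let $\mathcal X=\{s_A,s_B\}$ contain one call to each, with $r(s_A)=\frac12$ and $r(s_B)=\frac14$. Then $q(\mathcal X)=0$ and $q(\{s_A\})=1$, so $q$ is neither bounded nor monotonic. The three outcomes are as follows.

| $z$ | $\mathcal X_z$ | $a=Q(\mathcal X_z)-q(\mathcal X)$ | $b=q(\mathcal X_z)-q(\mathcal X)$ | $g=za-b$ | $g^2/z$ |
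|---|---|---|---|---|---|
| $[0,\frac14)$ | $\{s_A,s_B\}$ | $-2$ | $0$ | $-2z$ | $4z$ |
| $[\frac14,\frac12)$ | $\{s_A\}$ | $2$ | $1$ | $2z-1$ | $4z-4+1/z$ |
| $[\frac12,1]$ | $\emptyset$ | $0$ | $0$ | $0$ | $0$ |

The three pieces of $g$ join into a path that starts and ends at height zero. Its slope is the estimation error $a$, which therefore has mean zero. The pieces of $g^2/z$ also join into such a path, now with slope $a^2-b^2/z^2$. So the variance $\int_0^1a^2\,dz$ must equal $\int_0^1 b^2z^{-2}\,dz$. Indeed, both integrals are $2$.

### 2.4 Mean and Variance

By (2), the pieces join in the same way for every trace and every quantity. Lemma 1 in the appendix uses this to show

$$\mathbb E\,Q(\mathcal X_R)=q(\mathcal X),\qquad \operatorname{Var}Q(\mathcal X_R)=\int_0^1\frac{\bigl(q(\mathcal X)-q(\mathcal X_z)\bigr)^2}{z^2}\,dz. \tag{3}$$

The numerator is zero below $u_1$, constant on each interval $[u_j,u_{j+1})$, and equal to $q(\mathcal X)^2$ from $u_m$ on. The integral is therefore

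$$q(\mathcal X)^2\left(\frac1{u_m}-1\right)+\sum_{j=1}^{m-1}\bigl(q(\mathcal X)-q(\mathcal X_{u_j})\bigr)^2\left(\frac1{u_j}-\frac1{u_{j+1}}\right), \tag{4}$$

which is the variance as stated in [5, Eq. (7)].

### 2.5 Comparing Variances

By (3), bringing $q(\mathcal X_z)$ closer to $q(\mathcal X)$ for every $z$ cannot increase the variance. Both comparisons in [5] are cases of this.

The first concerns the naive estimator $Q_{\mathrm{naive}}$, which returns $q(\mathcal X)/u_1$ on the complete trace and $0$ on all proper subsets. For bounded $q$, its variance is at least that of $Q$ (Lemma 2). The second says that, for monotonic $q$, raising sampling rates never increases the variance of $Q$ (Lemma 3).

### 2.6 Estimating Counts

Two common special cases from [5] can be read off (1). If $q$ counts the spans that match a filter, each matching span in the sample contributes the reciprocal of its rate (Lemma 4). If $q$ is a monotonic indicator, a matching sample contributes the reciprocal of the threshold at which further downsampling destroys the match (Lemma 5).

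## 3 Conclusion

For a finite trace with fixed positive rates, the mean and the variance of Ertl's estimator both follow from its update step. That step makes $g$ continuous, and the two formulas express that $g$ and $g^2/z$ end where they start. The argument covers every real quantity and yields the variance directly in the integral form from which the comparisons follow.

## References

[1] J. Agler and J. E. McCarthy. 2022. A generalization of Hardy's operator and an asymptotic Müntz–Szász theorem. arXiv:2205.01856.

[2] A. Brown, P. R. Halmos, and A. L. Shields. 1965. Cesàro operators. *Acta Sci. Math. (Szeged)* 26, 125–137.

[3] E. Cohen. 2014. Estimation for monotone sampling: Competitiveness and customization. In *Proc. PODC*. arXiv:1212.0243.

[4] E. Cohen. 2014. Variance competitiveness for monotone estimation: Tightening the bounds. arXiv:1406.6490.

[5] O. Ertl. 2021. Estimation from partially sampled distributed traces. arXiv:2107.07703.

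[6] G. H. Hardy, J. E. Littlewood, and G. Pólya. 1934. *Inequalities*, Chapter IX. Cambridge University Press.

[7] C. A. J. Klaassen and J. A. Wellner. 2020. Hardy's inequality and its descendants. arXiv:2006.11818.

[8] D. McLeish. 2011. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.* 17. arXiv:1005.2228.

[9] C.-H. Rhee and P. W. Glynn. 2012. A new approach to unbiased estimation for SDE's. arXiv:1207.2452.

[10] C.-H. Rhee and P. W. Glynn. 2015. Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63, 1026–1043.

[11] M. Vihola. 2018. Unbiased estimators and multilevel Monte Carlo. *Oper. Res.* 66. arXiv:1512.01022.

## Appendix: Proofs

**Lemma 1 (main theorem).** *Let $\mathcal X$ be a finite nonempty set with fixed rates in $(0,1]$, and let $R$ be uniform on $[0,1)$. For every quantity $q$, estimator (1) is unbiased and has the variance given by (3), or equivalently by (4).*

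*Proof.* For $z\in[0,1]$, put

$$a(z):=Q(\mathcal X_z)-q(\mathcal X),\qquad b(z):=q(\mathcal X_z)-q(\mathcal X),\qquad g(z):=za(z)-b(z).$$

The step functions $a$ and $b$ change only when $z$ reaches a rate $v$. At that point $\mathcal X_z$ loses its spans of smallest rate, which is $v$. By (2), the jump of $b$ is $v$ times the jump of $a$, so $g$ is continuous on $[0,1]$.

For $z<u_1$ we have $\mathcal X_z=\mathcal X$ and thus $g(z)=za(0)$. Since $\mathcal X_1=\emptyset$, we also have $g(1)=0$. Hence $g$ and $g^2/z$, the latter extended by continuity to $z=0$, are continuous on $[0,1]$ and vanish at both ends.

Away from the finitely many rates, $a$ and $b$ are locally constant, so

$$g'=a,\qquad \left(\frac{g^2}{z}\right)'=\left(za^2-2ab+\frac{b^2}{z}\right)'=a^2-\frac{b^2}{z^2}.$$

Integration over $[0,1]$ gives

$$\int_0^1a\,dz=0,\qquad \int_0^1a^2\,dz=\int_0^1\frac{b^2}{z^2}\,dz.$$

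As $a(R)$ is the estimation error and $R$ is uniform, these are the two claims in (3). ∎

The remaining lemmas use the same model.

**Lemma 2.** *If $q$ is bounded, then $\operatorname{Var}Q(\mathcal X_R)\le\operatorname{Var}Q_{\mathrm{naive}}(\mathcal X_R)$.*

*Proof.* Let $\tilde q$ agree with $q$ on $\mathcal X$ and vanish on all proper subsets. Formula (1) applied to $\tilde q$ gives $Q_{\mathrm{naive}}$, so (3) describes both variances. Where $\mathcal X_z=\mathcal X$, both integrands are zero. Elsewhere, boundedness gives

$$|q(\mathcal X)-q(\mathcal X_z)|\le|q(\mathcal X)|=|\tilde q(\mathcal X)-\tilde q(\mathcal X_z)|.\qquad∎$$

**Lemma 3.** *Let $q$ be monotonic, and let $r$ and $r'$ be rate functions with $r(s)\le r'(s)$ for all $s\in\mathcal X$. Then the variance obtained by sampling and estimating with $r'$ is at most that obtained with $r$.*

*Proof.* Fix $z$, and let $\mathcal Y$ and $\mathcal Y'$ be the samples at threshold $z$ under $r$ and $r'$. Since $\mathcal Y\subseteq\mathcal Y'\subseteq\mathcal X$, the sequence $0,\ q(\mathcal Y),\ q(\mathcal Y'),\ q(\mathcal X)$ is monotone. Thus $|q(\mathcal X)-q(\mathcal Y')|\le|q(\mathcal X)-q(\mathcal Y)|$, and the claim follows from (3). ∎

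**Lemma 4.** *If $q(\mathcal Y)=|\mathcal Y\cap\mathcal A|$ for a fixed set $\mathcal A$ of matching spans, then $Q(\mathcal Y)=\sum_{s\in\mathcal Y\cap\mathcal A}1/r(s)$.*

*Proof.* The $j$-th numerator in (1) is the number of spans in $\mathcal Y\cap\mathcal A$ with rate $v_j$. ∎

**Lemma 5.** *Let $q$ be monotonic with values in $\{0,1\}$. If $q(\mathcal Y)=0$, then $Q(\mathcal Y)=0$. Otherwise $Q(\mathcal Y)=1/v_k$, where $k$ is the largest $j\in\{1,\dots,n\}$ with $q(\mathcal Y_{v_{j-1}})=1$.*

*Proof.* The sequence $q(\mathcal Y_{v_0}),\dots,q(\mathcal Y_{v_n})$ is nonincreasing, starts at $q(\mathcal Y)$, and ends at $0$. If $q(\mathcal Y)=0$, all numerators in (1) vanish. Otherwise the $k$-th numerator is $1$ and the others vanish. ∎
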